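# Limits of Reshaped Tensor Nuclear Norms for Higher Order Tensors with Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far reshaping can lower the nuclear norm and the Rademacher complexity of a $K$-mode tensor with $N=n^K$ entries. For the normalized determinant tensor ($K=n$), the squared Rademacher complexity, over all entries, of the smallest norm ball containing it is $N^{1-o(1)}$ with the tensor nuclear norm and $N^{1/2+o(1)}$ with the square norm. We show that every balanced reshaping into $\lceil\log n\rceil$ modes lowers it to $N^{(1/2+o(1))\log\log n/\log n}$. We then prove a matching lower bound, including the constant $1/2$, for all reshapings and their latent combinations. It applies to tensors that are equally hard to approximate with the tensor nuclear norm and whose mode permutations span a space of dimension $(\log n)^{o(K)}$, as those of symmetric and antisymmetric tensors do. For arbitrary tensors with randomly ordered modes, we prove corresponding limits for the sequential singular value decomposition and for the multilinear rank of the reshaped tensor.

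**Keywords** Tensor nuclear norm, Reshaping, Lower bounds, Rademacher complexity

## 1 Introduction

Convex tensor completion requires a norm that is small on the target tensor and whose unit ball has low complexity. Two standard choices are the tensor nuclear norm [14], which keeps all modes separate, and the square norm [9], which merges them into the rows and columns of a matrix. Wimalawarne and Mamitsuka [12] proposed the norms in between, which merge the $K$ modes into $M$ groups and apply the tensor nuclear norm to the result. They also proposed a latent norm that combines several reshapings.

Merging modes lowers the nuclear norm of the target, but it enlarges the unit ball. The second effect depends only on the dimensions. In [12] the first effect is estimated through the ranks of the original tensor. These estimates show a gain when some modes have higher ranks than others. They leave open how much can be gained when no grouping of the modes is distinguished, and which $M$ is then best.

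In this paper, we answer both questions asymptotically for tensors with symmetries. We first show that the gain can be superpolynomial. For the determinant tensor, reshaping into about $\log n$ modes gives a complexity of $N^{o(1)}$, while the tensor nuclear norm and every matrix reshaping give at least a fixed power of $N$.

Our main result is a matching lower bound. Up to a factor exponential in $K$, a reshaping into $M$ equal groups leaves a symmetric or antisymmetric unit tensor with a nuclear norm of at least
$$\nu^{\log M/(2\log(nM^{3/2}))},$$
where $\nu$ is the smallest tensor nuclear norm of an approximation of fixed accuracy. For other tensors the bound weakens with the dimension of the span of their mode permutations. It follows from an inequality for arbitrary tensors, which also limits the approximation method used in [12].

We use the following notations. Tensors $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ have $K$ modes and $N=n^K$ entries, with $n\ge2$. A unit tensor has Frobenius norm $\|\mathcal X\|_{\mathrm F}=1$. For a permutation $\pi$ of $\{1,\dots,K\}$, mode $i$ of $\pi\mathcal X$ is mode $\pi(i)$ of $\mathcal X$. The contraction of $\mathcal X$ with a tensor $u$ along a set $B$ of modes is $\mathcal X\times_Bu$. Logarithms are natural, and asymptotic notation refers to $n\to\infty$.

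## 2 Review of Reshaped Tensor Norms

The spectral norm $\|\mathcal X\|_{\mathrm{op}}$ is the largest inner product of $\mathcal X$ with a unit rank-one tensor. Its dual is the tensor nuclear norm
$$\|\mathcal X\|_*=\min\Big\{\sum_i|c_i| : \mathcal X=\sum_ic_i\,\mathcal U_i,\ \ \mathcal U_i\text{ unit rank-one}\Big\}.$$

A reshaping $D=(D_1,\dots,D_M)$ is a partition of the modes into nonempty sets, and $\mathcal X_D$ is the $M$-mode tensor obtained by merging each set. We call $D$ balanced if the sizes of its sets differ by at most one. The reshaped tensor nuclear norm [12] is $\|\mathcal X_D\|_*$. For a collection $D_{\mathrm L}=(D^{(1)},\dots,D^{(G)})$, the reshaped latent tensor nuclear norm [12] is
$$\|\mathcal X\|_{D_{\mathrm L}}=\min_{\mathcal X^{(1)}+\cdots+\mathcal X^{(G)}=\mathcal X}\ \sum_{g=1}^G\big\|\mathcal X^{(g)}_{D^{(g)}}\big\|_*.$$
A single reshaping is the case $G=1$. Merging sets never increases these norms, and all of them are at least $\|\mathcal X\|_{\mathrm F}$.

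Comparisons between a tensor and its reshapings were given by Hu [7] for matrices and by Wang et al. [11] in general. The dual form of [11, Theorem 4.8] is $\|\mathcal X_D\|_*\ge n^{-(K-M)/2}\|\mathcal X\|_*$. A unit tensor has $\|\mathcal X\|_*\le n^{(K-1)/2}$, so this lower bound never exceeds $n^{(M-1)/2}$, however large $K$ is. Analyses of the quantum product test [5,1] compare the spectral norm with an average over matrix reshapings. They are uniform in the dimensions and certify a gap of a constant factor. Our lower bound is exponential in $K$, with a base that grows with $M$.

The spectral and nuclear norms of the unreshaped determinant are known [6,3]. Its matrix reshapings belong to the study of reduced density matrices of fermions. For an antisymmetric unit tensor and a fixed even $b$, the unfolding with $b$ row modes has squared spectral norm $O(K^{-b/2})$, and tensors built from pairs of indices attain this order [13,2]. We borrow these pairs for our construction.

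## 3 Proposed Analysis: Complexity and Symmetry of Reshaped Tensors

### 3.1 Complexity of a Reshaping

Let $\Sigma$ be a tensor of $N$ independent random signs. We measure a norm by the complexity of its smallest ball that contains the target,
$$R_{D_{\mathrm L}}(\mathcal X)=\mathbb E\sup_{\|\mathcal W\|_{D_{\mathrm L}}\le\|\mathcal X\|_{D_{\mathrm L}}}\langle\Sigma,\mathcal W\rangle=\|\mathcal X\|_{D_{\mathrm L}}\ \mathbb E\max_g\|\Sigma_{D^{(g)}}\|_{\mathrm{op}}.\tag{1}$$
The second equality uses the dual norm from [12, Lemma 1].

For an index set $\mathrm S$ and a $\Lambda$-Lipschitz loss, the transductive Rademacher complexity of this ball is at most $\Lambda R_{D_{\mathrm L}}(\mathcal X)/|\mathrm S|$. Equality holds for a linear loss when $\mathrm S$ contains all entries. Theorems 1 and 2 of [12] are proved by bounding the two factors in (1), so (1) is the limit of any improvement of those two bounds.

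### 3.2 Approximate Nuclear Norm and Permutation Dimension

A small perturbation can have a very large nuclear norm. For this reason we measure how hard a unit tensor is for the tensor nuclear norm by
$$\nu_\epsilon(\mathcal X)=\min\{\|\mathcal W\|_*:\|\mathcal W-\mathcal X\|_{\mathrm F}\le\epsilon\},\qquad0<\epsilon<1.$$
Pairing $\mathcal W$ with $\mathcal X$ gives $\nu_\epsilon(\mathcal X)\ge(1-\epsilon)/\|\mathcal X\|_{\mathrm{op}}$.

**Definition 1 (Permutation Dimension)** The permutation dimension $\rho(\mathcal X)$ is the dimension of the span of all tensors $\pi\mathcal X$.

Nonzero symmetric and antisymmetric tensors have $\rho=1$. If the modes fall into $q$ groups and $\mathcal X$ is symmetric or antisymmetric within each group, then $\rho(\mathcal X)\le q^K$.

### 3.3 The Determinant Tensor

For $K=n$, let $\mathcal A$ be the unit tensor defined by
$$\langle\mathcal A,y_1\otimes\cdots\otimes y_n\rangle=\det(y_1,\dots,y_n)/\sqrt{n!}.$$
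It has $\rho(\mathcal A)=1$ and multilinear rank $(n,\dots,n)$. Hadamard's inequality gives $\|\mathcal A\|_{\mathrm{op}}^2=1/n!$, so $\nu_\epsilon(\mathcal A)^2\ge(1-\epsilon)^2n!=N^{1-o(1)}$.

## 4 Theory

The first theorem bounds the nuclear norm of every reshaping of the determinant. All proofs are in the appendices.

**Theorem 1** *For every reshaping $D$ into $M$ sets,*
$$\|\mathcal A_D\|_*^2\le(n+1)^{2M}(eM)^{n/2}.$$

The Laplace expansion into products of minors gives the bound $M^n$. Theorem 1 halves the exponent of $M$ by using sums of minors. The next theorem shows that this exponent cannot be lowered further, either by a better decomposition or by a better tensor with comparable symmetry.

For integers $M\ge2$ and $k\ge1$ with $kM\le K$, we put
$$\vartheta=\frac{\log M}{\log(nM^{3/2})},\qquad\Gamma=44^K\,M^{K-kM}.\tag{2}$$

**Theorem 2** *Let $\mathcal X$ be a unit tensor. Let $D_{\mathrm L}$ be any collection of reshapings, each having $M\ge2$ sets of at least $k$ modes. Then,*

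*(a) every $D$ in $D_{\mathrm L}$ satisfies*
$$\|\mathcal X_D\|_{\mathrm{op}}^2\le\Gamma\,\rho(\mathcal X)\,\|\mathcal X\|_{\mathrm{op}}^{\vartheta},$$

*(b) for every $0<\epsilon<1$,*
$$\|\mathcal X\|_{D_{\mathrm L}}^2\ge\frac{\epsilon^2\,\nu_\epsilon(\mathcal X)^{\vartheta}}{\Gamma\,\rho(\mathcal X)}.$$

The bound does not depend on the number of reshapings in $D_{\mathrm L}$. For a balanced $D$ with $M\to\infty$ and $M=n^{o(1)}$, Theorems 1 and 2 together give
$$\|\mathcal A_D\|_*^2=M^{(1/2+o(1))n}.$$
Hence the exponent $\vartheta$ is optimal up to a factor $1+o(1)$ in this range.

Some assumption on the tensor is necessary. A tensor product of $M$ determinants, one on each set of $D$, has $\nu_\epsilon^2\ge N^{1-o(1)}$ and $\|\mathcal X_D\|_*=1$. Theorem 2 shows that such a gain requires a large permutation dimension.

**Table 1:** Squared complexities (1) for the determinant tensor, with $N=n^n$. The first three rows follow from $\|\mathcal A\|_*^2=n!$, Theorem 1 and inequality (9). The last two follow from Theorem 3.

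| Norm | Squared complexity |
|---|---|
| Tensor nuclear norm | $N^{1-o(1)}$ |
| Square norm | $N^{1/2+o(1)}$ |
| Balanced reshaping, fixed $M$ | $N^{1/M+o(1)}$ |
| Balanced reshaping, $M=\lceil\log n\rceil$ | $N^{(1/2+o(1))\log\log n/\log n}$ |
| Best reshaped latent norm | $N^{(1/2+o(1))\log\log n/\log n}$ |

The gains in Table 1 are not visible through the multilinear rank of the original tensor. If the largest set of $D$ has $s$ modes, then some fiber of $\mathcal A_D$ has norm at least $n^{-(K-s)/2}$. The estimate of (1) in [12, Theorem 1(a)], with its largest singular value read as the spectral norm, is therefore at least a constant times
$$n^{K-s}\cdot n^{-(K-s)/2}\cdot n^{s/2}=\sqrt N$$
for every reshaping.

### 4.1 Optimal Reshaping Strategies

We now optimize over all reshapings, including unbalanced ones. Fix $0<\beta\le1$ and $0<\epsilon<1$. We consider sequences of unit tensors, with $n\to\infty$ and any $K=K(n)$, such that
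$$\nu_\epsilon(\mathcal X)^2\ge N^{\beta-o(1)}\qquad\text{and}\qquad\rho(\mathcal X)\le(\log n)^{o(K)}.\tag{3}$$

**Theorem 3** *(a) Under (3), every collection of reshapings satisfies*
$$R_{D_{\mathrm L}}(\mathcal X)^2\ge(\log n)^{(\beta/2-o(1))K}.$$

*(b) For $K=n$ there is a sequence satisfying (3), equal to $\mathcal A$ when $\beta=1$, for which every balanced reshaping into $\lceil\log n\rceil$ sets has*
$$R_D(\mathcal X)^2\le(\log n)^{(\beta/2+o(1))K}.$$

*(c) Under (3), if a collection attains the bound in (b), then its largest set has $K/(\log n)^{1+o(1)}$ modes.*

For tensors satisfying (3), the best possible complexity is thus reached by a single reshaping, and latent combinations do not improve its exponent. A balanced reshaping can reach it only with $(\log n)^{1+o(1)}$ modes. With fewer modes the unit ball is too large, and with more modes the norm of the target is too large.

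## 5 Optimization Procedures

The Frank-Wolfe methods of [12] find a rank-one tensor by a sequential singular value decomposition [12, Algorithm 1]. At step $j$, this method takes a leading eigenvector $u_j$ of the Gram matrix of the current mode-$j$ unfolding, and then contracts that mode with $u_j$. The Gram matrix does not depend on how the remaining modes are arranged. We isolate this property.

**Definition 2 (Sequential Rule)** Given $D=(D_1,\dots,D_M)$, a sequential rule assigns unit vectors $u_j^\pi\in\mathbb R^{n^{|D_j|}}$, $j=1,\dots,M$, to each permutation $\pi$, such that $u_j^\pi$ depends only on the restriction of $\pi$ to $D_1\cup\cdots\cup D_j$.

For a fixed $\mathcal Z$, the method above applied to $(\pi\mathcal Z)_D$ is a sequential rule, provided that ties are broken by a fixed function of the Gram matrix. Constant vectors also form a sequential rule. The next theorem needs no symmetry.

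**Theorem 4** *Let $\mathcal Z$ be any unit tensor, let $D$ have $M\ge2$ sets of at least $k$ modes, and let $\pi$ be a uniformly random permutation. Then, with $\vartheta$ and $\Gamma$ as in (2),*

*(a) every sequential rule satisfies*
$$\mathbb E_\pi\big\langle(\pi\mathcal Z)_D,\ u_1^\pi\otimes\cdots\otimes u_M^\pi\big\rangle^2\le\Gamma\,\|\mathcal Z\|_{\mathrm{op}}^\vartheta,$$

*(b) for $0<\delta<1$, with probability at least $1-\delta$ the multilinear rank $(r_1,\dots,r_M)$ of $(\pi\mathcal Z)_D$ satisfies*
$$\frac{\prod_jr_j}{\max_jr_j}\ge\frac{\delta}{M\,\Gamma\,\|\mathcal Z\|_{\mathrm{op}}^\vartheta}.$$

For example, let $\|\mathcal Z\|_{\mathrm{op}}^2\le N^{-\beta+o(1)}$ and $K=kM$, with $M\to\infty$ and $M=n^{o(1)}$. On a random reshaping, the value found by the sequential method then has mean square at most $M^{-(\beta/2-o(1))K}$. For $\beta=1$, the determinant attains this bound with a constant rule. Part (b) gives a corresponding limit for the rank based component of [12] when it is computed from the reshaped tensor itself.

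## 6 Conclusions

We have shown that a reshaped tensor nuclear norm can have superpolynomially lower complexity than both the tensor nuclear norm and the square norm. For tensors satisfying (3), we have determined the lowest possible complexity to first order in the exponent, together with the size of the sets needed to reach it.

The results are asymptotic. Because of the factor $44^K$, the lower bounds are informative only for large $M$, and the matching examples have $K=n$. They concern the complexity (1), and we make no claim about exact recovery from sparse samples.

The main question left open is whether the factor $\rho(\mathcal X)$ can be removed from Theorem 2 when the reshaping is random. Theorem 4 does not settle it, since the factors of a best rank-one approximation may depend on the entire reshaping.

## A Dual Norms and Symmetry

This section contains two standard averaging arguments. The first is the group averaging used in [6], applied here to real reshaped tensors.

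**Lemma 1** *For every reshaping $D$, we have $\|\mathcal A_D\|_*=1/\|\mathcal A_D\|_{\mathrm{op}}$.*

*Proof* Duality gives $1\le\|\mathcal A_D\|_*\|\mathcal A_D\|_{\mathrm{op}}$.

For the converse, choose a unit tensor $\mathcal U$ such that $\mathcal U_D$ has rank one and $\langle\mathcal A,\mathcal U\rangle=\|\mathcal A_D\|_{\mathrm{op}}$. Let
$$\bar{\mathcal U}=\mathbb E_P\det(P)\,P^{\otimes n}\mathcal U,$$
where $P$ is a uniformly random signed permutation matrix. Then $\|\bar{\mathcal U}_D\|_*\le1$, and $P^{\otimes n}\bar{\mathcal U}=\det(P)\,\bar{\mathcal U}$ for all such $P$.

Diagonal matrices $P$ show that in every nonzero entry of $\bar{\mathcal U}$, each of the $n$ indices occurs an odd number of times, hence exactly once. Permutation matrices then show that $\bar{\mathcal U}=c\mathcal A$. Finally, $c=\langle\mathcal A,\bar{\mathcal U}\rangle=\langle\mathcal A,\mathcal U\rangle$, so $\|\mathcal A_D\|_*\le1/\|\mathcal A_D\|_{\mathrm{op}}$. □

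**Lemma 2** *For all tensors $\mathcal X,\mathcal Z$ and a uniformly random $\pi$,*
$$\langle\mathcal X,\mathcal Z\rangle^2\le\rho(\mathcal X)\,\mathbb E_\pi\langle\mathcal X,\pi\mathcal Z\rangle^2=\rho(\mathcal X)\,\mathbb E_\pi\langle\pi\mathcal X,\mathcal Z\rangle^2.$$

*Proof* We have $\langle\mathcal X,\pi\mathcal Z\rangle=\langle\pi^{-1}\mathcal X,\mathcal Z\rangle$, which gives the equality. It also shows that the functions $f(\pi)=\langle\mathcal X,\pi\mathcal Z\rangle$, as $\mathcal Z$ varies, form a space of dimension $\rho=\rho(\mathcal X)$. Permuting the modes of $\mathcal Z$ translates $f$, so this space is translation invariant.

Let $f_1,\dots,f_\rho$ be an orthonormal basis with respect to the uniform distribution. The function $\sum_if_i^2$ does not depend on the choice of the basis. It is therefore translation invariant, and equal to its mean $\rho$. The Cauchy-Schwarz inequality gives $f(\mathrm{id})^2\le\rho\,\mathbb Ef^2$. □

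## B Proofs of theoretical analysis

We first prove four lemmas. Throughout, $M\ge2$ and $\theta=\log M/\log(nM)$, so that $(nM)^\theta=M$.

We identify a tensor with its multilinear form, and write $\|\cdot\|_{\mathrm{op}}^{\mathbb C}$ for the spectral norm over complex unit vectors. A real $b$-mode tensor satisfies
$$\|u\|^{\mathbb C}_{\mathrm{op}}\le2^{b/2}\|u\|_{\mathrm{op}},\tag{4}$$
since a complex unit vector $x+iy$ has $\|x\|_2+\|y\|_2\le\sqrt2$. Gaussian vectors are standard complex ones, so the squared moduli of their coordinates are independent exponential variables of mean one.

**Lemma 3** *(a) For independent exponential variables $\xi_a$ of mean one and weights $\lambda_a\ge0$,*
$$\Big\|\sum_a\lambda_a\xi_a\Big\|_{L^M}\le\sum_a\lambda_a+M\max_a\lambda_a.$$

*(b) Let $h_1,h_2,\dots$ be independent Gaussian vectors. For $l=1,\dots,t$, let $f_l$ be a multilinear form in $(h_i)_{i\in B_l}$ with $\|f_l\|_{\mathrm F}\le1$. If $q_i$ of the sets $B_l$ contain $i$, then*
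$$\mathbb E\prod_l|f_l(h)|^2\le\prod_iq_i!.$$

*Proof* (a) Let $Y=\sum_a\lambda_a\xi_a$. Integration by parts gives $\mathbb E\xi_aY^j=\mathbb EY^j+j\lambda_a\mathbb E\xi_aY^{j-1}$. Multiplying by $\lambda_a$ and summing, we obtain
$$\mathbb EY^{j+1}\le\Big(\sum_a\lambda_a+j\max_a\lambda_a\Big)\mathbb EY^j.$$
Iterating this inequality proves the claim.

(b) The product $\prod_lf_l(h)$ is the pairing of $\bigotimes_lf_l$, which has norm at most one, with $\bigotimes_ih_i^{\otimes q_i}$. By Wick's formula, the second moment matrix of $h_i^{\otimes q_i}$ is a sum of $q_i!$ permutation matrices. Its operator norm is at most $q_i!$, and these norms multiply over the independent $h_i$. □

The next lemma is a moment bound for Gaussian chaoses in the spirit of [8]. We need explicit dependence on the order, so we prove it directly.

**Lemma 4** *Let $F$ be a complex $b$-linear form whose modes have dimension at most $nM$. For independent Gaussian vectors $g_1,\dots,g_b$,*
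$$\|F(g_1,\dots,g_b)\|_{L^{2M}}\le(8M)^{b/2}\,\|F\|_{\mathrm F}^{1-\theta}\,\big(\|F\|^{\mathbb C}_{\mathrm{op}}\big)^\theta.$$

*Proof* We use induction on $b$, the case $b=0$ being an equality. Assume $\|F\|_{\mathrm F}=1$, and let $\sigma=\|F\|^{\mathbb C}_{\mathrm{op}}$.

After a unitary change of basis in the first mode, the slices of $F$ along that mode are orthogonal, with squared norms $\lambda_1\ge\lambda_2\ge\cdots$ that sum to one. Write $g_1=g'+g''$, where $g'$ contains the first $M$ coordinates, or all of them if there are fewer. We apply the induction hypothesis, conditionally on $g_1$, to the $(b-1)$-linear forms $F(g')$ and $F(g'')$.

For the first form, $\|F(g')\|_{\mathrm F}\le\|g'\|_2$ and $\|F(g')\|^{\mathbb C}_{\mathrm{op}}\le\sigma\|g'\|_2$. By Lemma 3(a), $\|g'\|_2^2$ has $L^M$ norm at most $2M$. This part contributes at most $(8M)^{(b-1)/2}\sigma^\theta\sqrt{2M}$.

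For the second form, $\lambda_a\le1/M$ when $a>M$, so $\|F(g'')\|_{\mathrm F}^2$ has $L^M$ norm at most $2$. Also, $\|F(g'')\|^{\mathbb C}_{\mathrm{op}}\le\sigma\|g''\|_2$, and $\|g''\|_2^2$ has $L^M$ norm at most $2nM$. By Hölder's inequality, this part contributes at most
$$(8M)^{(b-1)/2}\sigma^\theta\sqrt{2^{1-\theta}(2nM)^\theta}=(8M)^{(b-1)/2}\sigma^\theta\sqrt{2M}.$$
Adding the two parts completes the induction. □

The following lemma is the main step. It shows that contracting randomly chosen modes with tensors of small spectral norm loses mass, whatever tensor is being contracted.

**Lemma 5** *Let $\mathcal Y$ be a real tensor with at most $K$ modes, and let $T_1,\dots,T_b$ be disjoint sets of its modes with sizes $1\le m_a\le M$. Form $B$ by choosing one mode from each $T_a$, uniformly and independently. For each $B$, let $u_B$ be a real tensor on these modes with $\|u_B\|_{\mathrm F}\le1$ and $\|u_B\|_{\mathrm{op}}\le\sigma$. Then*
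$$\mathbb E_B\|\mathcal Y\times_Bu_B\|_{\mathrm F}^2\le2^{K/(2M)}\,\frac{(8\sqrt2M)^b}{m_1\cdots m_b}\,\sigma^\theta\,\|\mathcal Y\|_{\mathrm F}^2.$$

*Proof* Assume $\|\mathcal Y\|_{\mathrm F}=1$, and put $Q=m_1\cdots m_b$. For each mode $i$ of $\mathcal Y$, take independent Gaussian vectors $g_i,h_i\in\mathbb C^n$, and let $z_i=(g_i+h_i)/\sqrt2$. Within one mode, Wick's formula gives, for coordinates $p,q,r,s$,
$$\mathbb E\,\bar z_pz_q=\delta_{pq},\qquad\mathbb E\,\bar z_pz_qg_r\bar h_s=\tfrac12\delta_{pr}\delta_{qs}.$$
Using the first identity outside $B$ and the second inside $B$, we obtain
$$\mathbb E_B\|\mathcal Y\times_Bu_B\|_{\mathrm F}^2=2^b\,\mathbb E_{g,h}\big[|\mathcal Y(z)|^2F\big],\qquad F=\frac1Q\sum_Bu_B(g)\,\overline{u_B(h)}.$$

The variable $|\mathcal Y(z)|^2$ has $L^1$ norm one. By Lemma 3(b), it has $L^2$ norm at most $2^{K/2}$. By interpolation, its $L^{2M/(2M-1)}$ norm is at most $2^{K/(2M)}$. Hölder's inequality now gives
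$$\mathbb E_B\|\mathcal Y\times_Bu_B\|_{\mathrm F}^2\le2^b\,2^{K/(2M)}\,\|F\|_{L^{2M}}.\tag{5}$$

Fix $h$, and let $V=\mathbb E_B|u_B(h)|^2$. Then $F$ is a $b$-linear form in the vectors $(g_i)_{i\in T_a}\in\mathbb C^{nm_a}$, $a=1,\dots,b$. Different sets $B$ occupy disjoint entries of this form, so $\|F\|_{\mathrm F}\le\sqrt{V/Q}$.

When its $b$ arguments are unit vectors, $\sum_B\prod_{i\in B}\|g_i\|_2^2=1$. Hence (4) and the Cauchy-Schwarz inequality give $\|F\|^{\mathbb C}_{\mathrm{op}}\le2^{b/2}\sigma\sqrt{V/Q}$. We apply Lemma 4, use $\theta\le1$, and integrate over $h$ to get
$$\|F\|_{L^{2M}}\le(8M)^{b/2}\,2^{b/2}\,\sigma^\theta\,Q^{-1/2}\,\|V\|_{L^M}^{1/2}.\tag{6}$$

It remains to bound $V$. Let $B_1,\dots,B_M$ be independent copies of $B$, and let $q_i$ count those that contain $i$. Lemma 3(b) gives $\mathbb EV^M\le\mathbb E\prod_iq_i!$.

The counts are independent across the sets $T_a$. Within a set of size $m$, each of the $\binom{M+m-1}{M}$ possible count vectors has probability $M!/(m^M\prod_iq_i!)$. Therefore
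$$\mathbb E\prod_{i\in T_a}q_i!=\frac{m_a(m_a+1)\cdots(m_a+M-1)}{m_a^M}\le\Big(\frac{2M}{m_a}\Big)^M.$$
It follows that $\|V\|_{L^M}\le(2M)^b/Q$. Substituting this into (6) and then into (5) proves the lemma. □

The last lemma uses the greedy decomposition of Frieze and Kannan [4].

**Lemma 6** *Let $u$ be a real unit tensor with at most $N$ entries, and let $L=\lceil\log_2N\rceil$. Then $u=2\sum_{l=0}^Lv_l$, where*
$$\|v_l\|_{\mathrm F}\le1,\qquad\|v_l\|_{\mathrm{op}}\le2^{-l},\qquad\|v_l\|_*\le2^l.$$

*Proof* Put $w_0=u$. Obtain $w_{l+1}$ from $w_l$ by repeatedly subtracting a best rank-one approximation until the spectral norm is at most $2^{-l-1}$.

A subtraction with coefficient $c>2^{-l-1}$ lowers the squared Frobenius norm by $c^2$. Hence the process stops, and
$$\|w_l-w_{l+1}\|_*\le\sum c\le2^{l+1}\sum c^2\le2^{l+1}.$$
Take $v_l=(w_l-w_{l+1})/2$ for $l<L$, and $v_L=w_L/2$. The remaining bounds follow from $\|w_l\|_{\mathrm F}\le1$, $\|w_l\|_{\mathrm{op}}\le2^{-l}$ and $\|w_L\|_*\le\sqrt N$. □

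We now prove the theorems, taking Theorem 4 before Theorems 2 and 3, which depend on it.

**Proof of Theorem 1:** Let $b_j=|D_j|$, $c_j=\lfloor b_j/2\rfloor$ and $p=\sum_jc_j$. Following [13], group the first $2p$ indices into the pairs $\{2i-1,2i\}$, $i=1,\dots,p$. There are $n-2p\le M$ remaining indices, and we give one to each set of odd size.

For $I\subset\{1,\dots,p\}$ with $|I|=c_j$, list the indices of the pairs in $I$, followed by the extra index of $D_j$ if it has one. Let $\mathcal A_{j,I}$ be the normalized determinant on these $b_j$ indices. These tensors are orthonormal as $I$ varies, so
$$u_j=\binom p{c_j}^{-1/2}\sum_{|I|=c_j}\mathcal A_{j,I}$$
is a unit tensor.

The inner product of $\mathcal A_D$ with $\mathcal A_{1,I_1}\otimes\cdots\otimes\mathcal A_{M,I_M}$ vanishes unless the sets $I_j$ partition $\{1,\dots,p\}$. For each of the $p!/\prod_jc_j!$ partitions, it equals $\pm(\prod_jb_j!/n!)^{1/2}$. The sign is the same for all partitions, because exchanging two pairs is an even permutation. Testing $\mathcal A_D$ against $u_1\otimes\cdots\otimes u_M$ and using Lemma 1, we find
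$$\|\mathcal A_D\|_*^2\le\frac{n!}{\prod_jb_j!}\cdot\frac{\prod_j(c_j!)^2}{(p!)^2}\cdot\prod_j\binom p{c_j}.$$

We have $n!\le n^M(2p)!\le n^M4^p(p!)^2$, and $b_j!\ge(2c_j)!\ge4^{c_j}(c_j!)^2/(n+1)$. Hence the product of the first two factors is at most $(n+1)^{2M}$. The last factor is at most $\binom{Mp}p\le(eM)^p\le(eM)^{n/2}$. □

**Proof of Theorem 4:** (a) Choose $k$ disjoint sets of modes, called rows, each containing exactly one mode from every $D_j$. Call the other $K-kM$ modes spare. Let $H$ be the group of permutations that preserve each row and fix each spare mode.

A uniform permutation can be written as $\pi=\tau\circ\eta$, with $\tau$ uniform and $\eta$ independent and uniform in $H$. We condition on $\tau$ and replace $\mathcal Z$ by $\tau\mathcal Z$, which has the same spectral norm. It then suffices to prove the bound with the expectation taken over $\eta\in H$.

*Step 1: Factors of small spectral norm.* Suppose that $v_j^\eta$ depends only on the restriction of $\eta$ to $D_1\cup\cdots\cup D_j$. Suppose also that, as a $|D_j|$-mode tensor, it has $\|v_j^\eta\|_{\mathrm F}\le1$ and $\|v_j^\eta\|_{\mathrm{op}}\le\sigma_j$ for a constant $\sigma_j$. Put
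$$\mathcal Y_0=\mathcal Z,\qquad\mathcal Y_j=\mathcal Y_{j-1}\times_{\eta(D_j)}v_j^\eta.$$

Condition on the restriction of $\eta$ to $D_1\cup\cdots\cup D_{j-1}$, which determines $\mathcal Y_{j-1}$. The set $\eta(D_j)$ consists of the spare modes of $D_j$ and of one uniform choice among the $M-j+1$ unused modes of each row. These choices are independent, and they determine $v_j^\eta$.

Lemma 5 therefore applies, with each spare mode as a set of size one. Multiplying its bounds for $j=1,\dots,M$ gives
$$\mathbb E\big\langle(\eta\mathcal Z)_D,\ v_1^\eta\otimes\cdots\otimes v_M^\eta\big\rangle^2\le\frac{2^{K/2}(8\sqrt2M)^K}{(M!)^k}\prod_j\sigma_j^\theta\le\Gamma\prod_j\sigma_j^\theta,\tag{7}$$
where we used $M!\ge(M/e)^M$ and $16e<44$.

*Step 2: General factors.* Decompose each $u_j^\eta$ by Lemma 6, using a fixed decomposition for each unit tensor. This expands the inner product into $2^M$ times a sum of $(L+1)^M$ terms, indexed by $(l_1,\dots,l_M)$.

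Consider one term, and let $x=2^{l_1+\cdots+l_M}$ and $\sigma=\|\mathcal Z\|_{\mathrm{op}}$. The product of its factors has $K$-mode nuclear norm at most $x$, so the term is at most $\sigma x$ in absolute value. By (7), its $L^2$ norm is also at most $\sqrt\Gamma\,x^{-\theta/2}$.

We take the geometric mean of these two bounds with weights $\theta/(2+\theta)$ and $2/(2+\theta)$. The powers of $x$ cancel, and the result is at most $\sqrt\Gamma\,\sigma^{\theta/(2+\theta)}$. Since $2\theta/(2+\theta)=\vartheta$, the triangle inequality in $L^2$ gives
$$\mathbb E\big\langle(\eta\mathcal Z)_D,\ u_1^\eta\otimes\cdots\otimes u_M^\eta\big\rangle^2\le(2L+2)^{2M}\,\Gamma\,\sigma^\vartheta.\tag{8}$$

*Step 3: Removing the prefactor.* Apply (8) to the $tK$-mode tensor $\mathcal Z^{\otimes t}$. As the $j$th set, use the union of the $t$ copies of $D_j$. As rows, use all $tk$ copies of the rows, so that the group is $H^t$. As the rule, use the tensor product of the given rule over the copies, which is again sequential.

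The left side of (8), $\Gamma$ and $\sigma$ are each replaced by their $t$th powers, and $\vartheta$ is unchanged. The prefactor is at most $(2tL+2)^{2M}$. Taking $t$th roots and letting $t\to\infty$ proves (a).

(b) Contracting other modes does not increase the rank of the mode-$j$ unfolding. Step $j<M$ of the sequential singular value decomposition thus keeps at least a fraction $1/r_j$ of the squared Frobenius norm, and the last step keeps all of it. By (a),
$$\mathbb E\Big[r_M\Big/\prod_jr_j\Big]\le\Gamma\|\mathcal Z\|_{\mathrm{op}}^\vartheta.$$
The same holds with any other set placed last. Summing these $M$ bounds and applying Markov's inequality proves (b). □

**Proof of Theorem 2:** Call a unit tensor $\mathcal U$ an atom if $\mathcal U_D$ has rank one for some $D$ in $D_{\mathrm L}$. Theorem 4(a) with a constant rule gives
$$\mathbb E_\pi\langle\pi\mathcal Z,\mathcal U\rangle^2\le\Gamma\|\mathcal Z\|_{\mathrm{op}}^\vartheta$$
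for every atom $\mathcal U$ and every unit tensor $\mathcal Z$.

(a) Take $\mathcal Z=\mathcal X$ and apply Lemma 2 to $\mathcal X$ and $\mathcal U$.

(b) Let $\nu=\nu_\epsilon(\mathcal X)>0$. The Frobenius ball of radius $\epsilon$ around $\mathcal X$ does not meet the open nuclear norm ball of radius $\nu$. A separating hyperplane gives a unit tensor $\mathcal Z$ with
$$\langle\mathcal X,\mathcal Z\rangle-\epsilon\ge\nu\|\mathcal Z\|_{\mathrm{op}}.$$
In particular, $\langle\mathcal X,\mathcal Z\rangle\ge\epsilon$ and $\|\mathcal Z\|_{\mathrm{op}}\le1/\nu$.

The tensor $\mathcal X$ is a combination of atoms whose absolute coefficients sum to $\|\mathcal X\|_{D_{\mathrm L}}$. By Lemma 2 and the triangle inequality in $L^2$,
$$\epsilon^2\le\rho(\mathcal X)\,\mathbb E_\pi\langle\mathcal X,\pi\mathcal Z\rangle^2\le\rho(\mathcal X)\,\|\mathcal X\|_{D_{\mathrm L}}^2\,\Gamma\,\nu^{-\vartheta}.\qquad\square$$

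**Proof of Theorem 3:** If $D$ has $M$ sets and the largest has $s$ modes, then for an absolute constant $c$,
$$n^{s/2}\le\mathbb E\|\Sigma_D\|_{\mathrm{op}}\le c\,M\log(4M)\,n^{s/2}.\tag{9}$$
The lower bound is the norm of one fiber. For the upper bound, a real standard Gaussian $d_1\times\cdots\times d_M$ tensor has expected spectral norm at most $4\log(4M)\sum_j\sqrt{d_j}$ ([10], as stated in [12, Lemma 5]). Passing to random signs costs a factor $\sqrt{\pi/2}$ by Jensen's inequality.

Now let $s$ be the size of the largest set occurring in $D_{\mathrm L}$. By (1) and (9),
$$R_{D_{\mathrm L}}(\mathcal X)^2\ge n^s\,\|\mathcal X\|_{D_{\mathrm L}}^2\ge n^s.\tag{10}$$

Suppose that $\ell\le K/s$, with $\ell\to\infty$ and $\ell=n^{o(1)}$, and put $M=\lfloor\ell/\log\ell\rfloor$. Merge the sets of each reshaping into $M$ groups by adding them one at a time to a currently smallest group. The group sizes differ by at most $s$, so each is at least $k=\lceil K/M-s\rceil\ge1$.

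Moreover, $K-kM\le Ms\le K/\log\ell$, which gives $\Gamma\le(44e)^K$. We also have $\vartheta=(1-o(1))\log\ell/\log n$. Since merging does not increase the latent norm, Theorem 2(b) and (3) give
$$\|\mathcal X\|_{D_{\mathrm L}}^2\ge\ell^{(\beta/2-o(1))K}\,(\log n)^{-o(K)}.\tag{11}$$

(a) Let $\ell=\log n/\log\log n$. If $K/s<\ell$, then (10) gives $R_{D_{\mathrm L}}(\mathcal X)^2\ge(\log n)^K$. Otherwise (10) and (11) give the claim.

(b) Let $n'=\lceil\beta n\rceil$. On the first $n'$ modes, take the normalized $n'\times n'$ determinant, padded with zeros to dimension $n$. Let $\mathcal X$ be its tensor product with one fixed unit vector on each of the other $n-n'$ modes.

Then $\rho(\mathcal X)\le2^n$ and $\nu_\epsilon(\mathcal X)^2\ge(1-\epsilon)^2\,n'!=N^{\beta-o(1)}$, so (3) holds. Applying Theorem 1 to the restriction of $D$ to the first $n'$ modes gives
$$\|\mathcal X_D\|_*^2\le(n+1)^{2M}(eM)^{n'/2}.$$
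For a balanced $D$ with $M=\lceil\log n\rceil$, we have $n^s\le n^{n/M+1}\le ne^n$. By (9),
$$R_D(\mathcal X)^2\le e^{O(n)}(\log n)^{\beta n/2}=(\log n)^{(\beta/2+o(1))K}.$$

(c) If the bound in (b) holds, then (10) gives $K/s\ge\log n/\log\log n$ for large $n$. Suppose that $K/s\ge(\log n)^{1+\delta}$ along a subsequence, for some fixed $\delta>0$. Then (10) and (11) with $\ell=(\log n)^{1+\delta}$ give
$$R_{D_{\mathrm L}}(\mathcal X)^2\ge(\log n)^{((1+\delta)\beta/2-o(1))K},$$
which contradicts that bound. Hence $K/s=(\log n)^{1+o(1)}$. □
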